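\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Sc}{\mathbb{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}

\title{\bf The Cost of Removing Time Points from\\
Delta-nabla Composition Functionals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Minimizing a composition of $N\ge2$ delta and nabla integrals over all
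functions with given values on a finite part of the time scale produces a
functional on that part. We ask how many integrals are needed, in the worst
case, to write it again as a composition, with error $\eps$. For
$1$-Lipschitz admissible functions, Lagrangians with values in $[1,2]$, and
a $C^2$ outer function with nondegenerate level surfaces of signature
$(p,q)$, the number has order $\eps^{-p/2-\max\{2q/3,\,q-1\}}$, up to
logarithms when $q\ge3$. The exact order is $\eps^{-(N-1)/2}$ for a product
and $\eps^{-2/3}$ for a quotient of two integrals.
\end{abstract}

\noindent{\bf AMS Subject Classifications:} 26E70, 49M25, 41A46.

\noindent{\bf Keywords:} composition functionals, time scales, lower bounds,
Minkowski sums.

\section{Introduction}

This paper concerns the minimization, on a time scale $\T$, of
\begin{multline}\label{eq:L}
\cL(x)=H\left(\int_0^1 f_1(t,x^\sigma,x^\Delta)\Delta t,\ldots,
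\int_0^1 f_k(t,x^\sigma,x^\Delta)\Delta t,\right.\\
\left.\int_0^1 f_{k+1}(t,x^\rho,x^\nabla)\nabla t,\ldots,
\int_0^1 f_N(t,x^\rho,x^\nabla)\nabla t\right).
\end{multline}
Necessary optimality conditions for \eqref{eq:L} are due to Dryl and Torres
\cite{DT}, who extended \cite{MT1,MT2}; an economic application is given in
\cite{DT2}. In several examples of \cite{DT} the extremal changes when the
same formula is moved from $[0,1]$ to $\{0,\frac12,1\}$. For a single
integral this effect can be removed. If the new Lagrangian is the least
action between consecutive points of a finite set $\Sc\subset\T$ (the exact
discrete Lagrangian \cite{MW}), then the problem on $\Sc$ reproduces the one
on $\T$. One might hope that the theory of \cite{DT} has the same property,
perhaps with a larger number of integrals.

We show that no number independent of $\Sc$ suffices, even for one polynomial
quotient. If an error $\eps$ is allowed, such a number $M_H(\eps)$ does
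exist, and its growth is decided by the curvature of the level surfaces of
$H$. We work with $1$-Lipschitz functions $x$ and Lagrangians with values in
$[1,2]$. Suppose that $H$ is $C^2$, has no critical points, and that its
Hessian has $p$ negative and $q=N-1-p$ positive eigenvalues on the tangent
spaces of the level surfaces. Then $M_H(\eps)$ has order $\eps^{-\alpha}$,
where
\begin{equation}\label{eq:alpha}
\alpha=\alpha(p,q)=\frac p2+\max\left\{\frac{2q}3,\,q-1\right\}.
\end{equation}
For $q\ge3$ our two bounds differ by a power of $\log(1/\eps)$. The number
$M_H(\eps)$ refers to the worst Lagrangians and time scales, which may depend
on $\eps$. The lower bound already arises when every second point of a
uniform grid is removed.

We know of no earlier bounds for this problem. The closest results are the
failure of double integrals to be closed under relaxation \cite{KZ}, and
lower bounds for the dimension of sum decompositions of symmetric functions
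\cite{W}. Some of our tools come from approximation theory. The term $p/2$
has the same origin as in Dudley's approximation of convex bodies \cite{Du}.
The exponent $2q/3$ occurs in the $L^2$ widths of ridge functions, found by
Siegel and Xu \cite{SX}; for widths of convex functions in $L^1$ see
\cite{KM}. Two obstacles separate such linear estimates from our problem.
The new integrals depend nonlinearly on $x$, with no control on their
regularity, and the minimum of $H$ over a convex set reveals only part of
that set. They are overcome in Lemmas~\ref{lem:paths} and~\ref{lem:detect},
respectively.

Section~\ref{sec:pre} lists the known results that we use. In
Section~\ref{sec:main} we state the main result (Theorem~\ref{thm:main}),
prove the upper bound (Theorem~\ref{thm:upper}), replace integrals by linear
maps (Theorem~\ref{thm:linear}), and prove the lower bound
(Theorem~\ref{thm:lower}). Quotients and products are treated in
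Corollary~\ref{cor:qp}. Section~\ref{sec:ex} contains two explicit examples.

\section{Preliminaries}\label{sec:pre}

Our time scale notation is that of \cite{BP}. All time scales have minimum
$0$ and maximum $1$. Along a Lipschitz function the integrals are understood
in the Lebesgue sense \cite{CV}. Thus they consist of an ordinary integral
over $\T$ and one term for each gap $(s,t)$ of $\T$. If $v$ is the slope of
$x$ across the gap, this term is $(t-s)f(s,x(t),v)$ in the delta case and
$(t-s)f(t,x(s),v)$ in the nabla case.

We write $\co$ for the convex hull, $B_r$ for the closed Euclidean ball of
radius $r$ about $0$, and $H'$, $H''$ for the gradient and Hessian. Sums of
sets are Minkowski sums. The support function of a compact convex set is
additive with respect to them, and the Hausdorff distance between two such
sets is the uniform distance between their support functions on the unit
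sphere.

\begin{lemma}[Shapley--Folkman \cite{St}]\label{lem:SF}
Let $A_1,\ldots,A_m\subset\R^D$. Every $z\in\sum_j\co A_j$ can be written as
$\sum_jz_j$, with $z_j\in\co A_j$ for all $j$ and $z_j\in A_j$ for all but at
most $D$ indices.
\end{lemma}

\begin{theorem}[\cite{Kak}]\label{thm:Kak}
A set-valued map of a nonempty compact convex subset of $\R^D$ into itself,
with closed graph and nonempty convex values, has a fixed point.
\end{theorem}

\begin{theorem}[\cite{Kas,GG}]\label{thm:KGG}
For $1\le\nu<m$ there is a subspace of $\R^m$ of codimension at most $\nu$
on which $\|a\|_2\le C\sqrt{\nu^{-1}\log(em/\nu)}\,\|a\|_1$, where $C$ is
absolute.
\end{theorem}

Consequently, for $0<\eta\le1$ there are at most
$C\eta^{-2}\log(2+\eta^2m)$ linear forms on $\R^m$ on whose common kernel
$\|a\|_\infty\le\eta\|a\|_1$. We also use the theorems of Brouwer and of
Borsuk--Ulam.

\section{Main results}\label{sec:main}

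The admissible functions form the set
\[
\cA(\T)=\{x:\T\to\R\ :\ x(0)=0,\ |x(t)-x(s)|\le|t-s|\text{ for }s,t\in\T\}.
\]
Fix $N\ge2$ and $0\le k\le N$, and put $Z=[1,2]^N$. Our hypotheses are:
\begin{enumerate}
\item $H$ is of class $C^2$ near $Z$, and $H'\ne0$ on $Z$;
\item $f_1,\ldots,f_N$ are continuous on $\T\times[-1,1]^2$, with values in
$[1,2]$.
\end{enumerate}
The letters $c,C$ stand for positive constants that depend only on $H$ and,
in Section~\ref{sec:lower}, on a fixed point $z^0$. The number $\eps>0$ is
always sufficiently small.

\begin{definition}\label{def:M}
For a finite time scale $\Sc\subset\T$, the \emph{reduced functional} is
\[
\cL_\Sc(u)=\inf\{\cL(x):x\in\cA(\T),\ x|_\Sc=u\},\qquad u\in\cA(\Sc).
\]
We denote by $M_H(\eps)$ the least $M\ge1$ such that, for all $\T$, $\Sc$ and
$f_1,\ldots,f_N$, some composition $\mathcal G$ of $M$ delta or nabla
integrals on $\Sc$ satisfies $|\mathcal G-\cL_\Sc|\le\eps$ on $\cA(\Sc)$. The
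Lagrangians of $\mathcal G$ need only be continuous, and its outer function
is arbitrary.
\end{definition}

\begin{remark}
The inequality $|\mathcal G-\cL_\Sc|\le\eps$ holds exactly when the optimal
values of $\mathcal G$ and $\cL$ differ by at most $\eps$ under every
feasible isoperimetric constraint on $x|_\Sc$. Indeed, the constraint
$\int_0^1(u^\Delta-u_0^\Delta)^2\Delta t=0$ singles out any given $u_0$.
\end{remark}

We call the restriction of $H''(z)$ to $H'(z)^\perp$ the \emph{level form}
at $z$. Put
\[
W_q(\eps)=
\begin{cases}
\eps^{-2q/3},& q\le2,\\
\eps^{-2}\log^4(1/\eps),& q=3,\\
\eps^{-(q-1)}\log(1/\eps),& q\ge4.
\end{cases}
\]

\begin{theorem}[The number of integrals]\label{thm:main}
Suppose that at every point of $Z$ the level form has $p$ negative and
$q=N-1-p$ positive eigenvalues. Then
\[
c\,\eps^{-\alpha(p,q)}\le M_H(\eps)\le C\,\eps^{-p/2}\,W_q(\eps).
\]
In particular, $M_H(\eps)\asymp\eps^{-p/2-2q/3}$ if $q\le2$.
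\end{theorem}

This follows from Theorems~\ref{thm:upper} and~\ref{thm:lower}, each of which
holds under a weaker hypothesis.

\subsection{The upper bound}

Let $\Sc=\{s_0<\cdots<s_m\}$ and $\mu_j=s_j-s_{j-1}$. A vector of $M$ delta
or nabla integrals on $\Sc$ is the same thing as a map
\begin{equation}\label{eq:Phi}
\Phi(u)=\sum_{j=1}^m\Phi_j\bigl(u(s_{j-1}),u(s_j)\bigr)\in\R^M
\end{equation}
with continuous $\Phi_j$. Let $K_j(u)\subset\mu_jZ$ be the closure of the set
of vectors formed by the $N$ integrals of \eqref{eq:L} over
$[s_{j-1},s_j]$, as $x$ runs through the admissible extensions of $u$. With
$V(K)=\min_KH$ we have
\[
\cL_\Sc(u)=V\bigl(K_1(u)+\cdots+K_m(u)\bigr).
\]

\begin{lemma}\label{lem:smooth}
The set $K_j(u)$ is a continuous function of $(u(s_{j-1}),u(s_j))$ in the
Hausdorff metric. If $\Phi$ has the form \eqref{eq:Phi} and
$|\cL_\Sc(u)-\cL_\Sc(\tilde u)|\le\eps$ whenever $\Phi(u)=\Phi(\tilde u)$,
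then $\cL_\Sc$ is within $2\eps$ of a composition of $M$ integrals with
smooth Lagrangians and smooth outer function.
\end{lemma}

\begin{proof}
Let $x$ be $1$-Lipschitz on $[s_{j-1},s_j]\cap\T$ with end values $a,b$, and
let $\tilde a,\tilde b$ be other admissible end values. For a suitable sign
and $\theta\in[0,1]$, they are the end values of the $1$-Lipschitz function
\[
\tilde x(t)=\tilde a+(1-\theta)(x(t)-a)\pm\theta(t-s_{j-1}).
\]
As $\tilde x-x$ is monotone, its supremum norm and the $L^1$ norm of its
derivative are at most $|\tilde a-a|+|\tilde b-b|$. Uniform continuity of the
$f_i$ gives the first claim.

Hence $\cL_\Sc$ is continuous on the compact set $\cA(\Sc)$, and for some
$\eta>0$ the inequality $|\Phi(u)-\Phi(\tilde u)|\le3\eta$ implies
$|\cL_\Sc(u)-\cL_\Sc(\tilde u)|\le2\eps$. Replacing the $\Phi_j$ by
polynomials, we get a map $\Psi$ with $|\Psi-\Phi|\le\eta$. Cover its range
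by finitely many open balls of radius $\eta$ with centers $\Psi(u_i)$, and
take a subordinate smooth partition of unity $\chi_i$. Then
$\mathcal G=\sum_i\cL_\Sc(u_i)\,\chi_i\circ\Psi$ is as required.
\end{proof}

The next lemma is proved by dyadic discretization, in the manner of
\cite{Kas,Mai}.

\begin{lemma}\label{lem:forms}
Let $0\le q<N$. There are at most $CW_q(\eps)$ finite linear combinations of
values of the support function such that two compact convex subsets of
$B_{2\sqrt N}\subset\R^{q+1}$ on which they agree are at Hausdorff distance
at most $C\eps$.
\end{lemma}

\begin{proof}
For $q=0$ two values suffice. For $q\ge1$ we treat each facet of
$[-1,1]^{q+1}$ separately and identify it with $[0,1]^q$. There the two
support functions are convex and $C$-Lipschitz. Let $\varphi$ be their
difference, and let $L$ be the least multiple of $3$ with $2^{-L}\le\eps$.

Record the values at the vertices. The grid of step $2^{-l}$, $1\le l\le L$,
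has at most $C2^{l(q-1)}$ lines parallel to the axes. On each line the second
differences of a convex function are nonnegative and their sum telescopes.
So those of $\varphi$ have $\ell^1$ norm at most $C2^{-l}$. By
Theorem~\ref{thm:KGG}, a total of
\begin{equation}\label{eq:count}
C2^{l(q-1)}\eta_l^{-2}\log(2+\eta_l^22^l)
\end{equation}
forms makes each of them at most $C\eta_l2^{-l}$ in modulus. A grid point
with a coordinate that is an odd multiple of $2^{-l}$ is the midpoint of two
neighbors having one such coordinate fewer. Hence the maximum of $|\varphi|$
grows by at most $C\eta_l2^{-l}$ from level $l-1$ to level $l$, and
\[
\sup|\varphi|\le C2^{-L}+C\sum_l\eta_l2^{-l}.
\]

If $q\le2$, record all values at level $2L/3$, so that lower levels
contribute no error, and take $\eta_l=2^{-L/3+3i/4}$ for $l=2L/3+i$, $i\ge1$.
Then \eqref{eq:count} is at most $C2^{2qL/3}\,i2^{-i/2}$. If $q=3$, take
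$\eta_l=2^{l-L}/L$, which gives $C2^{2L}L^3$. If $q\ge4$, take
$\eta_l=2^{-5i/4}$ for $l=L-i$, which gives $C2^{L(q-1)}L2^{-i/2}$. In each
case the error is at most $C2^{-L}$, and the counts add up to at most
$CW_q(\eps)$.
\end{proof}

\begin{theorem}[Upper bound]\label{thm:upper}
If the level form has at least $p$ negative eigenvalues at every point of
$Z$, and $q=N-1-p$, then $M_H(\eps)\le C\eps^{-p/2}W_q(\eps)$. This bound is
achieved with smooth Lagrangians and a smooth outer function.
\end{theorem}

\begin{proof}
(i) Call the $j$th gap of $\Sc$ long if $\mu_j>\sqrt\eps$, and short
otherwise. Put $P(u)=\sum_{\rm long}K_j(u)$ and
$K(u)=\sum_{\rm short}\co K_j(u)$. We claim that
\begin{equation}\label{eq:conv}
0\le\cL_\Sc(u)-\min_{b\in P(u)}V(b+K(u))\le C\eps;
\end{equation}
compare the gap estimates in \cite{Bon}. Let $z=b+\sum z_j$ minimize $H$ on
$b+K(u)$, with $z_j$ as in Lemma~\ref{lem:SF}. Each $z_j$ minimizes the
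linear form $H'(z)$ on $\co K_j$, and that minimum is also attained on $K_j$.
So we can move the at most $N$ exceptional terms into their sets $K_j$,
changing $z$ by a vector orthogonal to $H'(z)$ of length at most
$C\sqrt\eps$. This changes $H$ by at most $C\eps$, and \eqref{eq:conv}
follows.

(ii) There are $c_0,r_0>0$, independent of $\eps$, and a family $\mathcal E$
of at most $C\eps^{-p/2}$ subspaces of dimension $p$, such that for each
$z\in Z$ some $E\in\mathcal E$ satisfies
\begin{equation}\label{eq:E}
H(z+e)\le H(z)+C\sqrt\eps\,|e|-c_0|e|^2,\qquad e\in E,\ |e|\le r_0.
\end{equation}
To see this, fix $\bar z\in Z$ and a $p$-dimensional subspace
$\bar E\perp H'(\bar z)$ on which $H''(\bar z)$ is negative definite. For $a$
in a small ball of $\bar E$ about $0$, let
$E_a=\{e+(a\cdot e)H'(\bar z):e\in\bar E\}$. Near $\bar z$ the Hessian is
uniformly negative definite on all these spaces, and for each $z$ near
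$\bar z$ one of them is orthogonal to $H'(z)$. Let $a$ run through a
$\sqrt\eps$-net of the ball, apply Taylor's formula, and cover $Z$ by
finitely many such neighborhoods.

(iii) Let $\Phi(u)$ consist of the following numbers:
\begin{itemize}
\item the values of $u$ at the ends of the long gaps;
\item for every $E\in\mathcal E$, the forms of Lemma~\ref{lem:forms}, applied
to the orthogonal projection of $K(u)$ onto $E^\perp$;
\item a fixed number of values of the support function of $K(u)$, enough to
determine $K(u)$ up to a small constant $\delta_0$ in the Hausdorff metric.
\end{itemize}
This map has the form \eqref{eq:Phi}. Since $p+q\ge1$, it has at most
$C\eps^{-p/2}W_q(\eps)$ components.

Suppose $\Phi(u)=\Phi(\tilde u)$. Then $P(u)=P(\tilde u)$. Take $b$ in this
set, $z\in b+K(\tilde u)$, and $E$ as in \eqref{eq:E}. We have
$\dist(z,b+K(u))\le\delta_0$, and $\dist(z+e,b+K(u))\le C\eps$ for some
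$e\in E$. If $|e|\le r_0$, then \eqref{eq:E} gives
$V(b+K(u))\le H(z)+C\eps$. If $|e|>r_0$, then by convexity $z+r_0e/|e|$ is
within $\delta_0$ of $b+K(u)$, and
\[
V(b+K(u))\le H(z)+C\sqrt\eps\,r_0-c_0r_0^2+C\delta_0\le H(z),
\]
provided $\delta_0$ was chosen small enough. By symmetry and \eqref{eq:conv},
$|\cL_\Sc(u)-\cL_\Sc(\tilde u)|\le C\eps$. It remains to apply
Lemma~\ref{lem:smooth} and rescale $\eps$.
\end{proof}

\subsection{From integrals to linear maps}

The outer function of $\mathcal G$ is arbitrary, so a lower bound requires
two admissible functions with \emph{exactly} the same integrals.
Lemma~\ref{lem:SF} gives only approximate equality. We correct the error by
using a bounded number of time points. It is known that a sum of $M$ continua
in $\R^M$ joining $0$ to linearly independent vectors has interior points
\cite{BJJ}. We need a bounded number of paths whose sum contains the convex
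hull of all the remaining ones. The choice of norm in the proof is modeled on
Tyler's equation for a scatter matrix \cite{Ty}.

\begin{lemma}\label{lem:paths}
For all $M,R\ge1$ there is a number $n(M,R)$ with the following property. If
$\gamma_1,\ldots,\gamma_\ell:[0,1]\to\R^M$ are continuous, $\gamma_j(0)=0$,
and $\Gamma_j=\{\pm\gamma_j(s):0\le s\le1\}$, then for some set $J$ of at
most $n(M,R)$ indices
\begin{equation}\label{eq:absorb}
R\,\co\Bigl(\{0\}\cup\bigcup_{j\notin J}\Gamma_j\Bigr)
\subset\sum_{j\in J}\Gamma_j.
\end{equation}
\end{lemma}

\begin{proof}
Divide the unit sphere of $\R^M$ into $D=D(M)$ sets of diameter at most
$1/(8M)$. Put $L=\max\{2R,4(M^2+2D)\}$ and fix $\eta>0$.

For a positive definite matrix $Q$ let $|z|_Q=|Q^{-1/2}z|$. Let $U_j(Q)$
consist of the points $\gamma_j(s)$ with
$|\gamma_j(s)|_Q=\max_{[0,s]}|\gamma_j|_Q=1$, together with $0$ if
$\max_{[0,1]}|\gamma_j|_Q\le1$. This set is nonempty, and $U_j$ has closed
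graph. Theorem~\ref{thm:Kak} applies to
\[
Q\longmapsto\eta I+\frac1L\sum_j\co\{vv^T:v\in U_j(Q)\}
\]
on the set $\eta I\le Q\le(\eta+L^{-1}\sum_j\max|\gamma_j|^2)I$. By
Lemma~\ref{lem:SF}, a fixed point can be written as
\begin{equation}\label{eq:Q}
Q=\eta I+\frac1L\sum_{j\in J_0}v_jv_j^T+\frac1L\sum_{j\in J_1}S_j.
\end{equation}
Here $v_j=\gamma_j(s_j)\in U_j(Q)$ has $|v_j|_Q=1$, each $S_j$ belongs to the
$j$th convex hull, $|J_1|\le M^2$, and $0\in U_j(Q)$ for
$j\notin J:=J_0\cup J_1$. Multiplying by $Q^{-1}$ and taking traces gives
$|J_0|\le LM$. For $j\notin J$ the set $\Gamma_j$ lies in the unit ball of
$|\cdot|_Q$. Thus the left side of \eqref{eq:absorb} lies in
$\{|w|_Q\le L/2\}$.

For $|z|_Q\le L$ put $t_j(z)=v_j^TQ^{-1}z/L\in[-1,1]$. Applying \eqref{eq:Q}
to $Q^{-1}z$, we get
\[
\Bigl|z-\eta Q^{-1}z-\sum_{j\in J_0}t_jv_j\Bigr|_Q\le M^2.
\]
Split $J_0$ into at most $D$ classes within which
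$|v_i-v_j|_Q\le1/(8M)$. In a class $\{j_1,j_2,\ldots\}$ whose coefficients
have sum $t$, replace $t_{j_i}$ by
\[
\tilde t_{j_i}=\sgn(t)\min\{1,\max\{0,|t|-i+1\}\}.
\]
The new coefficients are continuous in $z$, have the same sum, and all but at
most one lie in $\{0,\pm1\}$. Over all classes, $\sum t_jv_j$ changes by at
most $2|J_0|/(8M)\le L/4$. The point
$\sgn(\tilde t_j)\gamma_j(|\tilde t_j|s_j)$ of $\Gamma_j$ equals
$\tilde t_jv_j$ if $\tilde t_j\in\{0,\pm1\}$, and is within $2$ of it
otherwise. So the continuous map
\[
\Psi(z)=\eta Q^{-1}z+\sum_{j\in J_0}\sgn(\tilde t_j)\gamma_j(|\tilde t_j|s_j)
\]
satisfies $|\Psi(z)-z|_Q\le M^2+L/4+2D\le L/2$. If $|w|_Q\le L/2$, Brouwer's
theorem for $z\mapsto w+z-\Psi(z)$ gives a solution of $\Psi(z)=w$. Since
$Q\ge\eta I$, the Euclidean norm of $\eta Q^{-1}z$ is at most $L\sqrt\eta$.

Hence \eqref{eq:absorb} holds up to an error $L\sqrt\eta$, with
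$|J|\le LM+M^2$. Let $\eta\to0$ along a sequence on which $J$ is constant.
The right side of \eqref{eq:absorb} is compact, and the lemma follows.
\end{proof}

\begin{theorem}[Linearization]\label{thm:linear}
Let $z^0+B_{8\beta}\subset Z$, let $A_1,\ldots,A_m$ be nonempty finite
subsets of $B_\beta$, and let $M=M_H(\eps)$. For a probability vector
$\theta\in\R^m$ put $K_\theta=\sum_i\theta_i\co A_i$. There is a linear map
$T:\R^m\to\R^M$ such that, for probability vectors with
$T\theta=T\tilde\theta$,
\[
\bigl|V(z^0+b+K_\theta)-V(z^0+b+K_{\tilde\theta})\bigr|\le3\eps
\qquad\text{for all }b\in B_\beta.
\]
\end{theorem}

\begin{proof}
The number $M$ is finite by Theorem~\ref{thm:upper} with $p=0$. Add
singletons $A_{m+1},\ldots,A_{m'}$ forming a net of $B_\beta$, so fine that
moving $b$ to the nearest net point changes $V$ by at most $\eps/4$. Choose a
smooth $F:\R^2\to B_\beta$ with
\[
A_i\subset F(i/m',[0,1]),\qquad F(i/m',\R)\subset\co A_i,
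\qquad 1\le i\le m'.
\]

Let $\ell$ be a large integer, $h=1/(8\ell)$, $\T=h\mathbb Z\cap[0,1]$ and
$\Sc=2h\mathbb Z\cap[0,1]$. Let $\chi$ be the indicator of the points
$t_j=(4j-2)h$, $1\le j\le2\ell$, and define
\[
f_i(t,y,v)=
\begin{cases}
z_i^0+8\chi(t)\,F_i(y/h-v,\,y/h),& i\le k,\\
z_i^0+8\chi(t-h)\,F_i(y/h,\,y/h+v),& i>k.
\end{cases}
\]
These functions take values in $[1,2]$, and their integrals form the vector
\[
z^0+\frac1\ell\sum_{j=1}^{2\ell}F\bigl(x(t_j)/h,\,x(t_j+h)/h\bigr).
\]
For $y\in[0,1]^{2\ell}$ let $u_y(t_j)=hy_j$, and let $u_y=0$ elsewhere on
$\Sc$. For an admissible extension $x$ of $u_y$, the numbers $x(t_j+h)/h$
range independently over $[y_j-1,1]\supset[0,1]$. Therefore
\begin{equation}\label{eq:uy}
\cL_\Sc(u_y)=V\Bigl(z^0+\frac1\ell\sum_{j=1}^{2\ell}F(y_j,[y_j-1,1])\Bigr).
\end{equation}

Take $\mathcal G$ as in Definition~\ref{def:M}. By \eqref{eq:Phi}, its
integrals satisfy $\Phi(u_y)=\Phi(u_0)+\sum_j\gamma_j(y_j)$, with continuous
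$\gamma_j$ and $\gamma_j(0)=0$. Apply Lemma~\ref{lem:paths} to
$\gamma_1,\ldots,\gamma_\ell$ with $R=4(M+m)$. Let
$I=\{1,\ldots,\ell\}\setminus J$, let $\Gamma$ be the symmetric convex hull
in \eqref{eq:absorb}, and set
\[
T\theta=\sum_{j\in I}\sum_{i=1}^m\theta_i\gamma_j(i/m').
\]
If $e_i$ are the unit vectors of $\R^m$, then
\[
(T\theta,|I|\theta)\in\sum_{j\in I}\co\{(\gamma_j(i/m'),e_i):i\le m\}.
\]
We apply Lemma~\ref{lem:SF} and round its at most $M+m$ exceptional terms.
This gives $y_j\in\{1/m',\ldots,m/m'\}$, $j\in I$, such that
$\sum_I\gamma_j(y_j)-T\theta\in2(M+m)\Gamma$ and the value $i/m'$ occurs
$|I|\theta_i$ times, up to an error of at most $M+m$. Choose $\tilde y_j$ in
the same way for $\tilde\theta$.

If $T\theta=T\tilde\theta$, then
$\sum_I(\gamma_j(\tilde y_j)-\gamma_j(y_j))\in R\Gamma$. By
\eqref{eq:absorb} this vector equals
$\sum_J(\gamma_j(y_j)-\gamma_j(\tilde y_j))$ for suitable $y_j,\tilde y_j$,
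$j\in J$. For $j>\ell$ let $y_j=\tilde y_j=i/m'$, where $A_i$ is the net point
nearest to $b$. Now $\Phi(u_y)=\Phi(u_{\tilde y})$, and so
$|\cL_\Sc(u_y)-\cL_\Sc(u_{\tilde y})|\le2\eps$.

By Lemma~\ref{lem:SF} and the bound on $|J|$, the set in \eqref{eq:uy} is
within Hausdorff distance $O(1/\ell)$ of $z^0+A_i+K_\theta$, and similarly
for $\tilde y$. The implied constant depends only on $N,M,m$. If $\ell$ was
taken large enough, each of these replacements changes $V$ by at most
$\eps/4$, and the total is at most $3\eps$.
\end{proof}

\subsection{The lower bound}\label{sec:lower}

Put $d=N-1$.

\begin{definition}\label{def:type}
An interior point $z^0$ of $Z$ has \emph{type} $(p,q)$, where $p+q=d$, if the
map $H'/|H'|$ has rank $d$ at $z^0$ and there are orthonormal coordinates
$w=(w_0,w_-,w_+)\in\R\times\R^p\times\R^q$, with first basis vector
$e_0=H'(z^0)/|H'(z^0)|$, such that
\[
H(z+w)\ge H(z)-C|w_-|^2
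\]
for all $z$ near $z^0$ and all small $w\perp H'(z)$.
\end{definition}

An interior point at which the level form has $p$ negative and $q=d-p$
positive eigenvalues has type $(p,q)$. The rank condition holds because the
derivative of $H'/|H'|$ on $H'(z^0)^\perp$ is a positive multiple of the
level form. For the inequality, take $w_\mp$ in the negative and positive
eigenspaces. If $w\perp H'(z)$, then $w_0=o(|w|)$ as $z\to z^0$, and Taylor's
formula gives $H(z+w)-H(z)\ge c|w_+|^2-C|w_-|^2$.

\begin{theorem}[Lower bound]\label{thm:lower}
If $Z$ contains a point of type $(p,q)$, then
$M_H(\eps)\ge c\,\eps^{-\alpha(p,q)}$, with $\alpha$ given by
\eqref{eq:alpha}.
\end{theorem}

We first fix some constants and prove a lemma. Multiplying $H$ by a positive
number, we may assume $|H'(z^0)|=1$. Write $w_*=(w_-,w_+)$, and for
$\lambda\in\R^d$ put
\[
\bar\lambda=(1,\lambda),\qquad a_K(\lambda)=\min_{w\in K}\bar\lambda\cdot w.
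\]
Choose $\beta,C_0>0$ so that $z^0+B_{8\beta}\subset Z$, that
$H'\cdot e_0\ge\frac12$ on this ball, and that
\begin{equation}\label{eq:tangent}
-C_0|w_-|^2\le H(z+w)-H(z)\le C_0|w_*|^2
\end{equation}
for $|z-z^0|\le\beta$, $|w|\le2\beta$ and $w\perp H'(z)$. By the rank
condition there is $r_1\in(0,\frac14]$ such that each $\bar\lambda$ with
$|\lambda|\le2r_1$ is a positive multiple of some $H'(z)$ with
$|z-z^0|\le\beta/2$. Let $\kappa=\min\{\beta/2,\,r_1/(4C_0)\}$.

We call a compact convex set $K\subset B_\kappa$ \emph{$\delta$-thin} if,
whenever $|\lambda|\le2r_1$ and $\hat w$ minimizes $\bar\lambda\cdot w$ on
$K$,
\[
|w_-|^2\le\kappa\,(\delta+\bar\lambda\cdot w)\qquad\text{for all }
w\in K-\hat w.
\]

\begin{lemma}\label{lem:detect}
Let $K,\tilde K$ be $\delta$-thin, and let
$|a_K(\lambda^0)-a_{\tilde K}(\lambda^0)|\ge\delta$ for some
$|\lambda^0|\le r_1$. Then there is $b\in B_\beta$ with
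$|V(z^0+b+K)-V(z^0+b+\tilde K)|\ge\delta/4$.
\end{lemma}

\begin{proof}
We may assume $a_K(\lambda^0)\ge a_{\tilde K}(\lambda^0)+\delta$. Let
$\tilde w$ minimize $\bar\lambda^0\cdot w$ on $\tilde K$, and let $\hat w$
minimize $\bar\lambda^0\cdot w+C_0|w_*-\tilde w_*|^2$ on $K$. Put
$v=\hat w-\tilde w$ and $\lambda=\lambda^0+2C_0v_*$. Then
$|\lambda|\le2r_1$, the point $\hat w$ minimizes $\bar\lambda\cdot w$ on $K$,
and
\[
\bar\lambda\cdot v\ge\delta+2C_0|v_*|^2.
\]
Take the point $z$ associated with $\lambda$, and let
$b=z-z^0-\hat w\in B_\beta$. Every $w\in B_\beta$ is the sum of
$(\bar\lambda\cdot w)e_0$ and the vector $(-\lambda\cdot w_*,w_*)$, to which
\eqref{eq:tangent} applies. For $w\in K-\hat w$ we have
$\bar\lambda\cdot w\ge0$, and since $C_0\kappa\le\frac14$,
\[
H(z+w)\ge H(z)-C_0|w_-|^2+\tfrac12\bar\lambda\cdot w\ge H(z)-\delta/4.
\]
On the other hand, $z-v\in z^0+b+\tilde K$, and
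\[
H(z-v)\le H(z)+C_0|v_*|^2-\tfrac12\bar\lambda\cdot v\le H(z)-\delta/2.
\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $M=M_H(\eps)$. We distinguish two cases.

(i) Suppose $q=0$. Put $\delta=16\eps$, $\tau=\kappa/32$ and
$r=2\sqrt{\delta/\tau}$. Let $\lambda_1,\ldots,\lambda_n$ be a maximal
$r$-separated subset of $B_{2r_1}\subset\R^d$, numbered so that its points in
$B_{r_1}$ are the first $n_0\ge cr^{-d}$. For $s\in\{\pm1\}^n$ let
\[
A_s=\bigl\{(\tfrac\tau2|\lambda_i|^2+\delta s_i,\,-\tau\lambda_i):
1\le i\le n\bigr\}\subset B_\kappa.
\]
At the $i$th point of $A_s$, the function
$g(w)=\bar\lambda\cdot w+\frac\tau2|\lambda|^2$ equals
$\frac\tau2|\lambda_i-\lambda|^2+\delta s_i$. Hence, on every $K_\theta$
formed from these sets, $g(w)\ge|w_-+\tau\lambda|^2/(2\tau)-\delta$ by
convexity, and $\min g\le3\delta$ if $|\lambda|\le2r_1$. For a minimizer
$\hat w$ and $w\in K_\theta-\hat w$, the triangle inequality then gives
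\[
|w_-|^2\le16\tau\delta+4\tau(4\delta+\bar\lambda\cdot w).
\]
So $K_\theta$ is $\delta$-thin. By separation we also have
$a_{K_\theta}(\lambda_j)=-\frac\tau2|\lambda_j|^2+\delta\sum_s\theta_ss_j$.

We finish with the antipodal argument of \cite{DHM}. Take $T$ from
Theorem~\ref{thm:linear}. For $t\in[-1,1]^{n_0}$ let
$\theta_s(t)=2^{-n}\prod_{i\le n_0}(1+s_it_i)$, so that
$\sum_s\theta_s(t)s_j=t_j$ for $j\le n_0$. If $M<n_0$, the Borsuk--Ulam
theorem gives $t$ with $\|t\|_\infty=1$ and $T\theta(t)=T\theta(-t)$.
Lemma~\ref{lem:detect} then yields $\delta/4\le3\eps$, which is false. Thus
$M\ge n_0\ge c\eps^{-p/2}$.

(ii) Suppose $q\ge1$. We average segments whose $w_-$ components are small.
Let $\delta$ be a constant multiple of $\eps$ and let $\tau\in(0,1]$ be a
constant, both to be fixed below. We use either of the choices
\begin{equation}\label{eq:choices}
r=\zeta=\delta\qquad\text{or}\qquad r=\delta^{2/3},\ \zeta=\delta^{1/3}.
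\end{equation}
In both, $r\le\zeta\le\sqrt r$ and $\delta=r^2/\zeta$. Put
$s=\tau\sqrt\zeta$ and $X=[-\frac12,\frac12]^d$. For
$\xi=(\xi_0,\xi_-,\xi_+)\in X\subset\R\times\R^p\times\R^{q-1}$ define
\[
\nu(\xi)=(\xi_0,s\xi_-,\xi_+,1),\qquad
\varphi_\lambda(\xi)=\bar\lambda\cdot\nu(\xi).
\]
A probability density $\theta$ on $X$ gives a compact convex subset of
$B_\kappa$,
\[
K[\theta]=\Bigl\{\frac\kappa N\int_Xg\,\nu\,\theta\,d\xi:\|g\|_\infty\le1\Bigr\},
\qquad
a_{K[\theta]}(\lambda)=-\frac\kappa N\int_X|\varphi_\lambda|\,\theta\,d\xi.
\]

\emph{Thinness.} Let $C_1=2^d+1$ and $c_1=\kappa/(8NC_1)$. We show that, for
a small fixed $\tau$, the set $K[\theta]$ is $c_1\delta$-thin whenever
$\|\theta\|_2\le2\sqrt r/\zeta$. The minimizer $\hat w$ corresponds to
$g=-\sgn\varphi_\lambda$. So every $w\in K[\theta]-\hat w$ equals
$\frac\kappa N\int g_1\sgn(\varphi_\lambda)\nu\theta$ with $0\le g_1\le2$.
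With $I_0=\int g_1\theta$ and $I_1=\int g_1|\varphi_\lambda|\theta$ we have
\[
|w_-|^2\le C\tau^2\zeta I_0^2,\qquad\bar\lambda\cdot w=\kappa I_1/N.
\]
For the first choice in \eqref{eq:choices}, $\zeta I_0^2\le4\delta$. For the
second, $\|\theta\|_2\le2$, and the set $\{|\varphi_\lambda|\le\eta\}$ has
measure at most $2\eta$. Thus $I_0\le C\sqrt\eta+I_1/\eta$ for all $\eta>0$.
It follows that $I_0\le CI_1^{1/3}$ and
$\zeta I_0^2\le C\delta^{1/3}I_1^{2/3}\le C(\delta+I_1)$. In both cases
$|w_-|^2\le C\tau^2(\delta+\bar\lambda\cdot w)$, which proves the claim. We
fix such a $\tau$, and set $\delta=20\eps/c_1$.

\emph{Linearization.} Divide $X$ into small cubes $X_i$ with centers $\xi^i$,
and apply Theorem~\ref{thm:linear} to $A_i=\{\pm\kappa\nu(\xi^i)/N\}$. Let
$Y\subset L^2(X)$ be spanned by $1$ and by the $M$ components of the step
function equal to $Te_i$ on $X_i$. As the cubes shrink,
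$\sum_i(\int_{X_i}\theta)\co A_i$ tends to $K[\theta]$, uniformly in
$\theta$. So, if they are small enough,
\begin{equation}\label{eq:four}
\theta-\tilde\theta\perp Y\quad\Longrightarrow\quad
\bigl|V(z^0+b+K[\theta])-V(z^0+b+K[\tilde\theta])\bigr|\le4\eps,
\quad b\in B_\beta.
\end{equation}

\emph{A function almost orthogonal to $Y$.} As in \cite{SX}, we use a ridge
function with vanishing moments. Let
\[
\omega=\sum_{j=0}^d(-1)^j\binom dj\mathbf 1_{[j,j+1)},\qquad
\omega_\lambda=\omega(\varphi_\lambda/r)\in L^2(X).
\]
The Fourier transform satisfies $|\hat\omega(\eta)|\le\min\{|\eta|,2\}^d$,
so that $|\hat\omega(\eta)|^2\le4^d|\eta|^{d-1}$. Let $\psi\in L^2(X)$ be
extended by zero, and let
$\lambda'=(s\lambda_1,\ldots,s\lambda_p,\lambda_{p+1},\ldots,\lambda_{d-1})$.
The Fourier transform of $\langle\omega_\lambda,\psi\rangle$ in $\lambda_d$ is
$r\hat\omega(r\eta)\hat\psi(-\eta,-\eta\lambda')$. Plancherel's theorem and
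the substitution $\eta'=-\eta\lambda'$ give
\[
\int_{\R^d}\langle\omega_\lambda,\psi\rangle^2d\lambda
=\frac{s^{-p}}{2\pi}\iint r^2|\hat\omega(r\eta)|^2|\eta|^{1-d}
|\hat\psi(-\eta,\eta')|^2\,d\eta'd\eta
\le Cs^{-p}r^{d+1}\|\psi\|_2^2.
\]
Let $\Pi$ be the orthogonal projection onto $Y$. Summing over an orthonormal
basis of $Y$ and averaging, we find $\lambda$ with $|\lambda|\le r_1/(2N)$ and
\begin{equation}\label{eq:Pi}
\|\Pi\omega_\lambda\|_2^2\le C(M+1)s^{-p}r^{d+1}.
\end{equation}

We claim that $\|\Pi\omega_\lambda\|_2>\zeta/4$. Suppose not, and put
\[
\psi=(\omega_\lambda-\Pi\omega_\lambda)/\zeta\perp Y,\qquad
\Lambda=\max\{0,1-|\varphi_\lambda|/r\}.
\]
Since $|\varphi_\lambda-\xi_0|\le\frac18$ and $r$ is small, integration in
$\xi_0$ gives $\|\omega_\lambda\|_1=2^dr$,
$\|\omega_\lambda\|_2\le2^d\sqrt r$, $\|\Lambda\|_2\le\sqrt r$ and
$\langle\omega_\lambda,\Lambda\rangle=r/2$. Hence
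\[
\|\psi\|_1\le C_1,\qquad\|\psi\|_2\le2^d\sqrt r/\zeta,\qquad
\langle\psi,\Lambda\rangle\ge r/(4\zeta).
\]
As $\int\psi=0$, the functions
\[
\theta=1+\frac{\max\{\psi,0\}-\frac12\|\psi\|_1}{C_1},\qquad
\tilde\theta=\theta-\frac\psi{C_1}
\]
are probability densities, and their $L^2$ norms are at most
$2\sqrt r/\zeta$. The second difference of
$\langle\psi,|\varphi_\lambda|\rangle$ in $\lambda_d$, with step $r$, equals
$2r\langle\psi,\Lambda\rangle\ge\delta/2$. So at one of the three points
involved, say $\lambda^0\in B_{r_1}$, this function has modulus at least
$\delta/8$. This means that
$|a_{K[\theta]}(\lambda^0)-a_{K[\tilde\theta]}(\lambda^0)|\ge c_1\delta$.
Both sets are $c_1\delta$-thin, so Lemma~\ref{lem:detect} gives a difference
of at least $c_1\delta/4=5\eps$, contrary to \eqref{eq:four}.

The claim and \eqref{eq:Pi} give $M+1\ge c\,\zeta^{2+p/2}r^{-p-q-1}$. For the
two choices \eqref{eq:choices}, the right side is $c\,\delta^{-p/2-(q-1)}$
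and $c\,\delta^{-p/2-2q/3}$, respectively. This completes the proof.
\end{proof}

\subsection{Quotients and products}

We now apply the bounds to the outer functions of the examples in \cite{DT}.

\begin{corollary}\label{cor:qp}
The following hold for any distribution of the integrals between the delta
and nabla kinds.
\begin{enumerate}
\item If $H=z_1/z_2$, then $M_H(\eps)\asymp\eps^{-2/3}$.
\item If $H=z_1\cdots z_N$, then $M_H(\eps)\asymp\eps^{-(N-1)/2}$.
\item If $H=z_1\cdots z_m/(z_{m+1}\cdots z_{m+n})$ with $m\ne n$, then
Theorem~\ref{thm:main} applies, with $(p,q)=(m-1,n)$ for $m>n$ and
$(p,q)=(m,n-1)$ for $m<n$.
\end{enumerate}
\end{corollary}

\begin{proof}
The level curves of $z_1/z_2$ are rays from the origin. So $H(z+w)=H(z)$ for
small $w\perp H'(z)$, and $H'/|H'|$ has rank one. Every interior point has
type $(0,1)$, and Theorems~\ref{thm:upper} and~\ref{thm:lower} give item~1.

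In item~3, put $y_i=w_i/z_i$. The level form is a positive multiple of
$-\sum_{i\le m}y_i^2+\sum_{i>m}y_i^2$, restricted to the hyperplane
$\sum_{i\le m}y_i=\sum_{i>m}y_i$. With respect to this quadratic form, the
hyperplane is the orthogonal complement of $(1,\ldots,1)$, where the form has
the value $n-m\ne0$. This gives the signature. Item~2 is the case $n=0$.
\end{proof}

\begin{remark}
Replacing $H$ by $-H$ interchanges $p$ and $q$ in Theorem~\ref{thm:main}, so
minimization and maximization have different costs. For a product of three
integrals they are $\eps^{-1}$ and $\eps^{-4/3}$, while $z_1z_2/z_3$ costs
$\eps^{-7/6}$ in both cases. The functions $u_y$ used in
Theorem~\ref{thm:linear} vanish at $t=1$, so the lower bounds persist under
that boundary condition.
\end{remark}

\section{Illustrative examples}\label{sec:ex}

Particular functionals can be much cheaper than the worst case. In our first
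example the reduction is exact with two integrals, though the outer function
changes.

\begin{example}
On $\T=[0,1]$ take the problem of \cite[Example~4.1]{DT},
\[
\cL(x)=\frac{\int_0^1t\,x^\Delta(t)\Delta t}{\int_0^1(x^\nabla(t))^2\nabla t},
\qquad x(0)=0,\quad x(1)=1.
\]
In this example only, all Lipschitz functions are admitted and the
Lagrangians are not normalized. On $\Sc$, with graininess $\mu$, put
\[
z_1=\int_0^1\Bigl(t+\frac{\mu(t)}2\Bigr)u^\Delta(t)\Delta t,\qquad
z_2=\int_0^1(u^\nabla(t))^2\nabla t,\qquad
a=\Bigl(\frac1{12}\sum_j\mu_j^3\Bigr)^{1/2}.
\]
Write $x$ as the piecewise affine interpolant of $u$ plus a function $\eta$
that vanishes on $\Sc$, and let $s=\|\eta'\|_2$. The denominator is
$z_2+s^2$. By the Cauchy--Schwarz inequality, the least numerator for given
$s$ is $z_1-as$. Hence
\[
\cL_\Sc(u)=\min_{s\ge0}\frac{z_1-as}{z_2+s^2}
=\frac{z_1-\sqrt{z_1^2+a^2z_2}}{2z_2}.
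\]
For $\Sc=\{0,1\}$ this gives the continuous minimum $(3-2\sqrt3)/12$. For
$\Sc=\{0,\frac12,1\}$ the same value is attained at
$u(\frac12)=\frac54+\frac{\sqrt3}2$, the value of the continuous extremal.
The unmodified quotient leads instead to $1+\frac{\sqrt2}2$ \cite{DT}.
\end{example}

A quotient that looks just as simple can require a number of integrals
proportional to the size of $\Sc$.

\begin{example}
On $\T=[0,1]$ consider
\[
\cL(x)=\frac{\int_0^1\bigl(1+t(x^\Delta(t))^2\bigr)\Delta t}
{\int_0^1\bigl(1+(x^\nabla(t))^2\bigr)\nabla t},\qquad x\in\cA(\T),
\]
and let $\Sc$ be the uniform grid with $200m$ gaps. We show that an exact
representation of $\cL_\Sc$ needs at least $m$ integrals.

The equality $\cL_\Sc(u)=\lambda$ is equivalent to $A_u(\lambda)=0$, where
\[
A_u(\lambda)=1-\lambda+\inf_{x|_\Sc=u}\int_0^1(t-\lambda)x'(t)^2dt.
\]
Let $\lambda\in\Sc$. To the left of $\lambda$ the best choice is $|x'|=1$,
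which contributes $-\lambda^2/2$ whatever $u$ is. Each gap to the right of
$\lambda$ contributes a continuous, even, convex function of the slope of $u$
that vanishes only at $0$. It is therefore strictly increasing on $[0,1]$.

For $y\in[0,1]^m$ and $v\in[0,1]$, let $u_{y,v}$ vanish on $[0,0.74]$, have
slopes $y_1,-y_1,\ldots,y_m,-y_m$ on the $2m$ gaps of $[0.74,0.75]$, and have
slope $v$ on $[0.75,1]$. Any vector of $M$ integrals of $u_{y,v}$ is the sum
of a continuous function of $y$ and a function of $v$. If $M<m$, the first of
these takes the same value at two points $y\ne\tilde y$. Let $i$ be the last
index with $y_i\ne\tilde y_i$, and let $\lambda$ be the left end of the $i$th
pair of gaps. Then
\[
A_{u_{y,0}}(\lambda)\le1-\lambda-\frac{\lambda^2}2+\frac{0.01^2}2<0,\qquad
A_{u_{y,1}}(\lambda)\ge1-\lambda-\frac{\lambda^2}2+\frac{0.875-\lambda}4\ge0.
\]
So $A_{u_{y,v}}(\lambda)=0$ for some $v$, while
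$A_{u_{\tilde y,v}}(\lambda)\ne0$ by the choice of $i$. The functions
$u_{y,v}$ and $u_{\tilde y,v}$ have the same $M$ integrals but different
values of $\cL_\Sc$.
\end{example}

\end{document}
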